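# A Short Proof of Convergence of the Pseudo-Marginal Algorithm for the Number of Topics in the Latent Dirichlet Allocation Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Doss (2019) proposed a pseudo-marginal Metropolis-Hastings algorithm for estimating the posterior distribution of the number of topics in Latent Dirichlet Allocation. Each of its $n$ iterations runs $m$ sweeps of a collapsed Gibbs sampler. Their main theorem states that the distribution of the output converges to the posterior when $m$ and $n$ tend to infinity in any manner. We give a short, self-contained proof. Its main point is that weighting the Gibbs path amounts to restarting the sampler, at a uniformly chosen sweep, from an exact posterior draw, so that no limit theorem for the Gibbs sampler is needed. The same proof gives explicit error bounds, allows priors with infinite support, and shows that the joint distribution of the number of topics and the latent variables converges to the posterior for every fixed $m$.

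*Key words and phrases:* Collapsed Gibbs sampler, Doeblin condition, importance sampling, latent Dirichlet allocation, pseudo-marginal algorithm.

# 1 Introduction

Latent Dirichlet Allocation (LDA, Blei et al. 2003) is a hierarchical model in which each word of a corpus is attributed to an unobserved topic, a topic being a distribution on a vocabulary of $V$ terms. Let the corpus $\boldsymbol w$ have $D$ documents and $N$ words in all. Write $w_{di}$ for word $i$ of document $d$, and $z_{di}$ for its topic label. With hyperparameters $\alpha,\eta>0$ and an unknown number of topics $T$, the model is as follows.

1. $T$ is drawn from a prior with support $\mathcal T\subseteq\{1,2,\dots\}$.
2. Given $T$, the vectors $\beta_1,\dots,\beta_T\sim\mathrm{Dir}_V(\eta,\dots,\eta)$ and $\theta_1,\dots,\theta_D\sim\mathrm{Dir}_T(\alpha,\dots,\alpha)$ are independent.
3. Given these, the labels $z_{di}\sim\theta_d$ are independent.
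4. Given all of the above, the words $w_{di}\sim\beta_{z_{di}}$ are independent.

The posterior probabilities of $T$ are intractable, so they cannot be used in a Metropolis-Hastings ratio. The pseudo-marginal Metropolis-Hastings (PMMH) algorithm of Beaumont (2003) and Andrieu and Roberts (2009) replaces them with unbiased estimates. Chen and Doss (2019) form the estimates from $m$ sweeps of the collapsed Gibbs sampler (CGS) of Griffiths and Steyvers (2004). Their main result, Theorem 3, gives convergence after $n$ iterations as $m,n\to\infty$, from any starting point and with no relation between $m$ and $n$. As they explain, these two features distinguish it from the general approximation result of Andrieu and Roberts (2009, Theorem 6).

Their proof, which is the only one we know of, has five stages:

- a Doeblin condition for the CGS;
- a strong law for the estimates, obtained by applying an ergodic theorem of Athreya et al. (1996) to the chain of consecutive pairs of CGS states;
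- $L_1$ convergence, by uniform integrability;
- uniform ergodicity of the PMMH chain, from an inequality in the proof of Theorem 8 of Andrieu and Roberts (2009);
- a limit argument for each conclusion, in which convergence of the CGS is used again to handle the labels.

Their bound on the importance weights grows with the number of topics, and the theorem is stated for finite $\mathcal T$. They treat infinite $\mathcal T$ in a supplement, by an argument they describe as much more complicated.

In this paper we replace the asymptotic analysis of the CGS by an identity. Multiplying the probability of a CGS path by its $l^{\text{th}}$ importance weight cancels the $l^{\text{th}}$ transition and puts the posterior in its place. The later sweeps preserve the posterior. Hence, when the PMMH chain is stationary, the end of the path is an exact posterior draw for every $m$. Only one of the four conclusions of the theorem then needs $m\to\infty$, and it follows from the variance formula for an average of uncorrelated variables. We also bound the weights by a constant that is free of the number of topics, so the finite and infinite cases have the same proof.

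Several ingredients are known, although we prove all that we use. For independent draws, the cancellation appears in Beaumont (2003) and in Section 1 of Andrieu and Roberts (2009), whose Example 2 also allows Gibbs paths. That an invariant Markov step preserves the validity of an importance weight is familiar from MacEachern et al. (1999); see Storvik (2011) for closely related weights in Metropolis-Hastings algorithms. That sequential importance weights are uncorrelated is also standard (Delyon and Portier, 2018; Rudolf and Sprungk, 2020). Our minorization of the PMMH chain uses the idea of Theorem 8 of Andrieu and Roberts (2009), and is followed by Doeblin's classical contraction argument. Our contribution is the uniform bound for LDA and the reduction of the theorem to these elementary facts.

Regarding notation, $\nu_{\varphi\mid\boldsymbol w}$ denotes the posterior distribution of a variable $\varphi$. We abbreviate $\nu_{T\mid\boldsymbol w}$ to $\pi$, and write $p_t$ for the posterior distribution of the label vector $\boldsymbol z\in\mathcal Z_t=\{1,\dots,t\}^N$ given $T=t$. These are strictly positive on $\mathcal T$ and $\mathcal Z_t$, respectively. The total variation norm $\|\xi\|$ is the supremum of $|\xi(A)|$ over events $A$. For a signed measure of total mass zero on a countable set, it equals $\frac12\sum_x|\xi(x)|$.

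The remaining sections are arranged as follows. In Section 2 we describe the CGS and prove a lemma about its weighted paths. In Section 3 we describe the PMMH algorithm and prove the theorem. In Section 4 we discuss the role of $m$. The Appendix proves a complementary result, which the main proof does not use.

# 2 The Collapsed Gibbs Sampler as an Importance Sampler: Description and Three Properties

Fix $t\in\mathcal T$. A sweep of the CGS updates each of the $N$ labels once, in a fixed order, from its full conditional distribution under $p_t$. Consider the update of $z_{di}$. Among the other $N-1$ words, let $b_s$ be the number with label $s$. Of these, let $a_s$ be the number that are the same term as $w_{di}$, and $c_s$ the number that lie in document $d$. The full conditional is (Griffiths and Steyvers, 2004)

$$p_t(z_{di}=s\mid\text{other labels})\ \propto\ \frac{a_s+\eta}{b_s+V\eta}\,(c_s+\alpha),\qquad s=1,\dots,t. \tag{2.1}$$

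Indeed, given the other words and their labels, $\beta_s$ and $\theta_d$ are independent Dirichlet vectors, and the probability in question is proportional to the product of the means of $\beta_{s,w_{di}}$ and $\theta_{ds}$.

Let $g_t$ be the transition matrix of one sweep. Its entries are positive, and $p_tg_t=p_t$ because each update preserves $p_t$. For each $t$, fix a starting point $\boldsymbol z_0\in\mathcal Z_t$. For a path $\boldsymbol\zeta=(\boldsymbol z_1,\dots,\boldsymbol z_m)\in\mathcal Z_t^m$, define

$$Q_t(\boldsymbol\zeta)=\prod_{l=1}^m g_t(\boldsymbol z_{l-1},\boldsymbol z_l),\qquad 
\gamma_t(\boldsymbol\zeta)=\frac1m\sum_{l=1}^m\frac{p_t(\boldsymbol z_l)}{g_t(\boldsymbol z_{l-1},\boldsymbol z_l)},\qquad 
\lambda_t(\boldsymbol\zeta)=Q_t(\boldsymbol\zeta)\gamma_t(\boldsymbol\zeta).$$

These are the probability of the path, its average importance weight, and its weighted probability. Their dependence on $m$ is left implicit. Finally, put

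$$L=\frac{(N+\alpha)(N+V\eta)}{\alpha\eta},\qquad B=L^{2N}.$$

The constant $B>1$ depends on neither $t$ nor $m$.

**Lemma 1** *For every $t\in\mathcal T$ and $m\ge1$:*

1. $0<\gamma_t\le B$.
2. *$\lambda_t$ is a probability distribution, and under it $\boldsymbol z_m$ has distribution exactly $p_t$.*
3. $\|\lambda_t-Q_t\|\le\frac12\sqrt{B/m}$.

*Proof of Part 1* The right side of (2.1) lies between $\alpha\eta/(N+V\eta)$ and $N+\alpha$, so each full conditional probability lies between $1/(Lt)$ and $L/t$. An entry of $g_t$ is a product of $N$ such probabilities. Hence $g_t(\boldsymbol y,\boldsymbol z')\le Bg_t(\boldsymbol z,\boldsymbol z')$ for all $\boldsymbol y,\boldsymbol z,\boldsymbol z'$. Averaging over $\boldsymbol y\sim p_t$ gives $p_t(\boldsymbol z')\le Bg_t(\boldsymbol z,\boldsymbol z')$, so every weight lies in $(0,B]$.

*Proof of Part 2* Cancelling the $l^{\text{th}}$ transition in the $l^{\text{th}}$ term gives

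$$\lambda_t(\boldsymbol\zeta)=\frac1m\sum_{l=1}^m\Biggl[\prod_{j=1}^{l-1}g_t(\boldsymbol z_{j-1},\boldsymbol z_j)\Biggr]\,p_t(\boldsymbol z_l)\,\Biggl[\prod_{j=l+1}^{m}g_t(\boldsymbol z_{j-1},\boldsymbol z_j)\Biggr]. \tag{2.2}$$

The $l^{\text{th}}$ summand is the distribution of a CGS path that is restarted at time $l$ from a fresh draw from $p_t$. The last state of such a path has distribution $p_tg_t^{m-l}=p_t$.

*Proof of Part 3* Let $\boldsymbol\zeta\sim Q_t$ and $W_l=p_t(\boldsymbol z_l)/g_t(\boldsymbol z_{l-1},\boldsymbol z_l)$. Then $E(W_l\mid\boldsymbol z_0,\dots,\boldsymbol z_{l-1})=\sum_{\boldsymbol z}p_t(\boldsymbol z)=1$. So the $W_l$ have mean $1$ and are uncorrelated, and $\operatorname{Var}(W_l)\le E(W_l^2)\le B\,E(W_l)=B$. Therefore

$$2\|\lambda_t-Q_t\|=E|\gamma_t-1|\le\sqrt{\operatorname{Var}(\gamma_t)}\le\sqrt{B/m}.\qquad\square$$

# 3 Convergence of the Pseudo-Marginal Algorithm for the Number of Topics

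Section 3.1 describes the algorithm and recalls the theorem of Chen and Doss. Section 3.2 proves the theorem in a quantitative form, and Section 3.3 concerns its hypotheses.

## 3.1 The Algorithm and the Theorem of Chen and Doss

Let $q_T$ be a Markov transition function on $\mathcal T$. The PMMH chain runs on the countable set of pairs $x=(t,\boldsymbol\zeta)$ with $t\in\mathcal T$ and $\boldsymbol\zeta\in\mathcal Z_t^m$. One iteration from $x$ is as follows.

1. Draw $t'\sim q_T(t,\cdot)$, and then $\boldsymbol\zeta'\sim Q_{t'}$.
2. Move to $x'=(t',\boldsymbol\zeta')$ with probability
$$\min\biggl\{1,\ \frac{\pi(t')\gamma_{t'}(\boldsymbol\zeta')\,q_T(t',t)}{\pi(t)\gamma_t(\boldsymbol\zeta)\,q_T(t,t')}\biggr\},$$
and otherwise remain at $x$.

The product $\pi(t)\gamma_t(\boldsymbol\zeta)$ is the estimate (4.9) of Chen and Doss. It is computable up to a constant, which cancels.

Let $P^{m,n}(x_0,\cdot)$ be the distribution of the state $(T_n,\boldsymbol\zeta_n)$ after $n$ iterations from $x_0$. The output of the algorithm consists of $T_n$, the last state $\boldsymbol z$ of the path $\boldsymbol\zeta_n$, and a draw of $(\boldsymbol\beta,\boldsymbol\theta)$ from its conditional posterior given these two, which is a product of Dirichlet distributions. Let $\mu^{m,n}_{T,\boldsymbol z,\boldsymbol\beta,\boldsymbol\theta}$ be the distribution of the output, with marginals $\mu^{m,n}_{T,\boldsymbol z}$ and $\mu^{m,n}_T$. Also define

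$$\nu^{(m)}_{T,\boldsymbol\zeta\mid\boldsymbol w}(t,\boldsymbol\zeta)=\pi(t)Q_t(\boldsymbol\zeta).$$

The hypotheses concern the ideal Metropolis-Hastings algorithm, which has proposal $q_T$ and uses $\pi$ itself. Its accepted moves have the sub-stochastic kernel

$$K_T(t,t')=\frac1{\pi(t)}\min\bigl\{\pi(t)q_T(t,t'),\ \pi(t')q_T(t',t)\bigr\}.$$

Its transition matrix $H$ is $K_T$ with the rejection probabilities $h(t)=1-K_T(t,\mathcal T)$ added on the diagonal. Of the following conditions, the first two carry the labels given by Chen and Doss, and the third is the hypothesis of Part 2 of their Lemma 1.

- **A2** $H$ is irreducible.
- **A3** For some distribution $\rho$ on $\mathcal T$, the set of $k\ge1$ for which there is a $c>0$ with $H^k(t,\cdot)\ge c\rho(\cdot)$ for all $t$ has greatest common divisor $1$.
- **K** There are a distribution $\varrho_T$ on $\mathcal T$, an integer $n_0\ge1$, and a $\delta>0$ such that $K_T^{n_0}(t,\cdot)\ge\delta\varrho_T(\cdot)$ for all $t$.

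Theorem 3 of Chen and Doss assumes that $\mathcal T$ is finite and that A2, A3, and K all hold. It concludes that the four distances in Theorem 1 below tend to zero as $m,n\to\infty$, the first of them uniformly in $x_0$. (Their fourth distance is restricted to a fixed value of $(T,\boldsymbol z)$, so it is at most ours.) Theorem 1 therefore contains their theorem.

## 3.2 Ergodicity, Uniformly in the Number of Sweeps

**Theorem 1** *Let $\mathcal T$ be finite or infinite, and assume Condition K. Put $\kappa=\delta B^{-n_0}\in(0,1)$ and $\epsilon_n=(1-\kappa)^{\lfloor n/n_0\rfloor}$. Then for all $m,n\ge1$ and every starting point $x_0$:*

1. $\bigl\|P^{m,n}(x_0,\cdot)-\nu^{(m)}_{T,\boldsymbol\zeta\mid\boldsymbol w}\bigr\|\le\epsilon_n+\frac12\sqrt{B/m}$.
2. $\bigl\|\mu^{m,n}_T-\nu_{T\mid\boldsymbol w}\bigr\|\le\epsilon_n$.
3. $\bigl\|\mu^{m,n}_{T,\boldsymbol z}-\nu_{T,\boldsymbol z\mid\boldsymbol w}\bigr\|\le\epsilon_n$.
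4. $\bigl\|\mu^{m,n}_{T,\boldsymbol z,\boldsymbol\beta,\boldsymbol\theta}-\nu_{T,\boldsymbol z,\boldsymbol\beta,\boldsymbol\theta\mid\boldsymbol w}\bigr\|\le\epsilon_n$.

**Proof** Fix $m$, write $P=P^{m,1}$, and let $\tilde\nu(t,\boldsymbol\zeta)=\pi(t)\lambda_t(\boldsymbol\zeta)$. By Part 2 of Lemma 1, $\tilde\nu$ is a probability distribution. From $x=(t,\boldsymbol\zeta)$, the probability of proposing and accepting $x'=(t',\boldsymbol\zeta')$ is

$$J(x,x')=\frac{\lambda_{t'}(\boldsymbol\zeta')}{\pi(t)}\min\biggl\{\frac{\pi(t)q_T(t,t')}{\gamma_{t'}(\boldsymbol\zeta')},\ \frac{\pi(t')q_T(t',t)}{\gamma_t(\boldsymbol\zeta)}\biggr\}, \tag{3.1}$$

and $P-J$ is nonnegative and diagonal. By (3.1), $\tilde\nu(x)J(x,x')$ is symmetric in $x$ and $x'$, so $\tilde\nu P=\tilde\nu$.

Both weights in (3.1) are at most $B$, so $P(x,x')\ge B^{-1}K_T(t,t')\lambda_{t'}(\boldsymbol\zeta')$. Because each $\lambda_t$ sums to $1$, this iterates to

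$$P^k(x,x')\ge B^{-k}K_T^k(t,t')\,\lambda_{t'}(\boldsymbol\zeta'),\qquad k\ge1. \tag{3.2}$$

Condition K now gives

$$P^{n_0}(x,x')=\kappa\,\varrho_T(t')\lambda_{t'}(\boldsymbol\zeta')+R(x,x'), \tag{3.3}$$

where $R$ is nonnegative with row sums $1-\kappa$. The first term does not depend on $x$. So for any signed measure $\xi$ of total mass zero, $\xi P^{n_0}=\xi R$, and hence $\|\xi P^{n_0}\|\le(1-\kappa)\|\xi\|$. Also $\|\xi P\|\le\|\xi\|$. Starting from the point mass at $x_0$ minus $\tilde\nu$ and iterating, we obtain

$$\|P^{m,n}(x_0,\cdot)-\tilde\nu\|\le\epsilon_n. \tag{3.4}$$

Part 1 follows from (3.4) and the triangle inequality, since by Part 3 of Lemma 1,

$$\bigl\|\tilde\nu-\nu^{(m)}_{T,\boldsymbol\zeta\mid\boldsymbol w}\bigr\|=\sum_{t\in\mathcal T}\pi(t)\|\lambda_t-Q_t\|\le\tfrac12\sqrt{B/m}.$$

By Part 2 of Lemma 1, under $\tilde\nu$ the pair $(T,\boldsymbol z_m)$ has distribution $\pi(t)p_t(\boldsymbol z)=\nu_{T,\boldsymbol z\mid\boldsymbol w}(t,\boldsymbol z)$. Thus the Markov kernel that produces the output from the state sends $\tilde\nu$ to $\nu_{T,\boldsymbol z,\boldsymbol\beta,\boldsymbol\theta\mid\boldsymbol w}$. By definition it sends $P^{m,n}(x_0,\cdot)$ to $\mu^{m,n}_{T,\boldsymbol z,\boldsymbol\beta,\boldsymbol\theta}$. A Markov kernel cannot increase total variation distance, so (3.4) gives Part 4. Parts 2 and 3 follow by taking marginals. $\square$

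**Remark 1** The starting point $\boldsymbol z_0$ of the CGS may instead be drawn afresh from any distribution that depends only on $t$. One then includes $\boldsymbol z_0$ in $\boldsymbol\zeta$ and its probability in $Q_t$, and the proofs are unchanged.

## 3.3 Proposals That Do Not Satisfy Condition K

In their experiments, Chen and Doss take $\mathcal T=\{2,\dots,100\}$ and always propose a neighbour $t\pm1$. For this proposal Condition K fails, because $K_T^{k}(2,\cdot)$ and $K_T^{k}(3,\cdot)$ are supported on integers of opposite parity for every $k$. However, A2 holds, and so does A3 unless the ideal algorithm accepts every proposal. The next result, proved in the Appendix, shows that this is enough.

**Theorem 2** *Let $\mathcal T$ be finite or infinite, and assume A2 and A3. Then there are $n_0\ge1$ and $\kappa\in(0,1)$, depending on neither $m$ nor $x_0$, such that the four bounds of Theorem 1 hold with $\epsilon_n=(1-\kappa)^{\lfloor n/n_0\rfloor}$.*

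# 4 Discussion

Parts 2–4 of Theorem 1 show that the output converges to the posterior for every fixed $m$, including $m=1$. For $T$ alone, this is the usual exactness of pseudo-marginal algorithms (Beaumont, 2003; Andrieu and Roberts, 2009). The statement to the contrary in the introduction of Chen and Doss (2019) is therefore mistaken, although their theorem is unaffected. Identity (2.2) extends the exactness to the last state of the path, and hence to all the latent variables. A term in $m$ appears in Part 1 only because that part compares the whole retained path with an unweighted CGS path.

This does not mean that a small $m$ is efficient. The constant $B$ is enormous for any realistic corpus, so our bounds establish the validity of the algorithm but give no practical guidance on the choice of $m$ or $n$.

# Appendix

**Proof of Theorem 2**

Condition K was used only to obtain (3.3), so it suffices to prove (3.3) with constants free of $m$. If $h\equiv0$, then $H=K_T$ and A3 implies K. Otherwise, fix $t_*$ with $h(t_*)>0$. Our plan is to move the chain to $t_*$, hold it there by rejections until a fixed time, and then make one more move.

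Since $h(t_*)>0$, the set $\mathcal T$ is not a singleton. By A2 there is a $u\ne t_*$ with $K_T(t_*,u)>0$, and then $K_T(u,t_*)>0$ by the definition of $K_T$. By A3, followed by a path from a point charged by $\rho$ to $t_*$, there are $k\ge2$ and $c>0$ with $H^k(t,t_*)\ge c$ for all $t$. Since $H\le I+K_T$ entrywise,

$$c\le\sum_{j=1}^k\binom kj K_T^j(t,t_*)\qquad\text{for all }t\ne t_*.$$

Also $K_T^2(t_*,t_*)\ge K_T(t_*,u)K_T(u,t_*)>0$. Hence there is a $c'>0$ such that for every $t$, some $j=j(t)\in\{1,\dots,k\}$ satisfies

$$K_T^{j}(t,t_*)\ge c'. \tag{A.1}$$

Next we compare rejection probabilities, as in Lemma 1 of Andrieu and Vihola (2015). Bounding the minimum in (3.1) by each of its two arguments in turn, and using $\lambda_t/\gamma_t=Q_t$, gives

$$\sum_{\boldsymbol\zeta,\boldsymbol\zeta'}\lambda_{t_*}(\boldsymbol\zeta)\,J\bigl((t_*,\boldsymbol\zeta),(t',\boldsymbol\zeta')\bigr)\le K_T(t_*,t').$$

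Let $\tilde h(\boldsymbol\zeta)$ be the rejection probability of the PMMH chain at $(t_*,\boldsymbol\zeta)$. Summing the last display over $t'$ shows that $\tilde h$ has mean at least $h(t_*)$ under $\lambda_{t_*}$. By Jensen's inequality,

$$\sum_{\boldsymbol\zeta}\lambda_{t_*}(\boldsymbol\zeta)\,\tilde h(\boldsymbol\zeta)^i\ge h(t_*)^i,\qquad i=0,1,2,\dots. \tag{A.2}$$

Now let $x$ be any state, let $t$ be its first coordinate, and put $j=j(t)$. By (3.2), (A.1), and (A.2),

$$\begin{aligned}
P^{k+1}\bigl(x,(u,\boldsymbol\zeta')\bigr)&\ge\sum_{\boldsymbol\zeta}P^j\bigl(x,(t_*,\boldsymbol\zeta)\bigr)\,\tilde h(\boldsymbol\zeta)^{k-j}\,P\bigl((t_*,\boldsymbol\zeta),(u,\boldsymbol\zeta')\bigr)\\
&\ge B^{-k-1}c'\,h(t_*)^k\,K_T(t_*,u)\,\lambda_u(\boldsymbol\zeta').
\end{aligned}$$

This gives (3.3) with $n_0=k+1$, with $\varrho_T$ the point mass at $u$, and with $\kappa=B^{-k-1}c'h(t_*)^kK_T(t_*,u)$. None of these depends on $m$. $\square$
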